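\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}
\usepackage{algorithmic,algorithm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A RESIDUAL PROOF OF CONVERGENCE FOR THE\\ GEOMETRIC CASCADIC MULTIGRID EIGENSOLVER}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the convergence theorem of Urschel, Hu, Xu and Zikatanov for the geometric cascadic multigrid eigensolver, under the usual $H^{1+\alpha}$-regularity of the Neumann problem and for a sufficiently fine coarsest mesh. The smoother commutes with the discrete solution operator, so the residual taken with the coarsest eigenvalue obeys a one-line recursion. This gives the eigenvector estimate for the unscaled iterate, at any positive eigenvalue of any multiplicity, without finite element error estimates for eigenfunctions. For the Fiedler eigenvalue we also obtain the estimates for the normalized iterate and for the eigenvalue, uniformly in the number of levels. For higher eigenvalues we obtain these two estimates under a bound on the total amount of smoothing, and we show that they can fail without it.
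\end{abstract}

\section{Introduction}

Multilevel methods for the Fiedler vector have been used in graph partitioning since the work of Barnard and Simon \cite{BS}. Urschel, Hu, Xu and Zikatanov \cite{UHXZ} proposed an especially simple one: solve the eigenproblem on the coarsest level, and apply only power iteration on each finer level. This is an eigenvalue version of the cascadic multigrid (CMG) method, which was analyzed for source problems by Bornemann and Deuflhard \cite{BD} and Shaidurov \cite{Sh}. The main theorem of \cite{UHXZ} (Theorem 3.10 there) concerns the geometric version (GCMG) for the Neumann Laplacian. It bounds the eigenvector error by a multiple of $h_0^\alpha k_0^{-\alpha/2}$, and the eigenvalue error by a multiple of its square. Here $h_0$ is the finest mesh size, $k_0$ is the number of smoothing steps on that mesh, and the number of steps grows by a factor $\beta>4$ with each coarsening. For $\beta=4$ the first bound is multiplied by the number of levels.

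The proof in \cite{UHXZ} follows a discrete eigenfunction through the levels. It starts from a best approximation theorem for eigenvalue clusters, compares consecutive eigenspaces in the energy, $L^2$ and $H^{1-\alpha}$ norms through a composition of Ritz and spectral projections, and selects a new comparison function on each level. Han, Xie and Xu \cite{HXX} study a different cascadic method, which solves a small eigenproblem on every level. The analysis in the preprint of their paper uses an auxiliary algorithm and treats a simple eigenvalue on a convex domain. Gandhi \cite{Ga} tests a Gauss--Seidel variant of the method of \cite{UHXZ} and leaves its multilevel analysis open. We know of no other proof of the theorem.

In this paper, we follow the residual instead of the error. Let $T_j$ be the solution operator of the source problem on level $j$, let $S_j$ be the smoother, and keep the coarsest eigenvalue $\mu$ fixed. Since $S_j$ and $T_j$ commute, the residuals $r_j=u_j-\mu T_ju_j$ of the iterates $u_j=S_j^{k_j}u_{j+1}$ satisfy
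\[
r_j=S_j^{k_j}r_{j+1}-\mu S_j^{k_j}(T_j-T_{j+1})u_{j+1}.
\]
The coarsest residual is zero, and the last term involves only a source problem. We sum over the levels and use the spectral gap once, on the finest level. No two eigenspaces are compared, and multiplicity plays no role. The estimate for the source term (Lemma \ref{lem:source}) is the duality and smoothing argument of \cite{BD}, which we reproduce in full. Solution operators are a standard tool for eigenvalue problems \cite{BO}, and the passage from a residual to an error is classical \cite{DK,Pa}. Our contribution is the recursion that connects them. Lemmas \ref{lem:source} and \ref{lem:residual} replace all of the lemmas in \cite[Section 3]{UHXZ}.

We also treat a point that is passed over in \cite{UHXZ}. The iterates in that proof are not rescaled, and the eigenvalue estimate divides by $\|u_0\|^2$, which can tend to zero as levels are added. We show that this does no harm for the Fiedler eigenvalue. For higher eigenvalues, the required smallness of the coarsest mesh has to depend on the numbers of smoothing steps. Throughout, $H^{1+\alpha}$-regularity has its usual meaning for the source problem; Remark \ref{rem:reg} compares this with the wording and the proof in \cite{UHXZ}.

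Section \ref{sec:method} describes the method and the assumptions. Section \ref{sec:analysis} proves the convergence theorem. Section \ref{sec:example} gives the counterexample for higher eigenvalues, and Section \ref{sec:conclusion} contains closing remarks.

\section{Cascadic MG Method for Elliptic Eigenvalue Problems}\label{sec:method}

Let $\Omega\subset\R^d$, $d=2,3$, be a bounded, connected, polygonal or polyhedral Lipschitz domain. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\|\cdot\|_s$ for the norm of $H^s(\Omega)$. Let $V$ be the space of functions in $H^1(\Omega)$ with mean zero, and put $a(u,v)=(\nabla u,\nabla v)$ and $\|v\|_a^2=a(v,v)$. The Neumann eigenvalues are $0=\lambda^{(1)}<\lambda^{(2)}\le\cdots$. Working in $V$ removes the first of them. We fix an eigenvalue $\lambda$ of multiplicity $m$,
\[
\lambda^{(l-1)}<\lambda=\lambda^{(l)}=\cdots=\lambda^{(l+m-1)}<\lambda^{(l+m)},\qquad l\ge2 .
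\]
The Fiedler eigenvalue is the case $l=2$.

Let $V_J\subset\cdots\subset V_0\subset V$ be the linear finite element spaces, with mean zero, on nested, shape regular, quasi-uniform triangulations whose mesh sizes satisfy
\begin{equation}\label{eq:mesh}
c^{-1}2^jh_0\le h_j\le c\,2^jh_0 .
\end{equation}
Define $A_j:V_j\to V_j$ by $(A_ju,v)=a(u,v)$, and denote its $L^2$-orthonormal eigenpairs by $(\lambda_j^{(i)},\varphi_j^{(i)})$, $i\ge2$, in increasing order. The eigenvalues with $l\le i<l+m$ form the \emph{cluster} on level $j$, and their eigenfunctions span a space $E_j$. The spectral projection $Q_j:V_j\to E_j$ is orthogonal in both inner products. The smoother is
\begin{equation}\label{eq:omega}
S_j=I-\omega_jA_j,\qquad \omega_j\rho(A_j)\le1,\qquad c^{-1}h_j^2\le\omega_j\le c\,h_j^2 ,
\end{equation}
where $\rho$ is the spectral radius. These are the properties of the choice $\omega_j=\|A_j\|_\infty^{-1}$ that are used in \cite{UHXZ}. The operator $S_j$ increases neither $\|\cdot\|$ nor $\|\cdot\|_a$. It also does not increase the Rayleigh quotient $R(v)=\|v\|_a^2/\|v\|^2$. Indeed, $R(v)$ is a weighted mean of the eigenvalues $t$ of $A_j$, and $S_j$ multiplies the weights by the decreasing function $(1-\omega_jt)^2$.

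\begin{algorithm}[ht]
\caption{GCMG Eigensolver \cite{UHXZ}}
\label{alg:gcmg}
\begin{algorithmic}[1]
\STATE $u_J\gets\varphi_J^{(l)}$
\FOR{$j=J-1,\dots,0$}
\STATE $u_j\gets S_j^{k_j}u_{j+1}$
\ENDFOR
\STATE $\lambda_0\gets R(u_0)$
\end{algorithmic}
\end{algorithm}

As in the proof in \cite{UHXZ}, the iterates of Algorithm \ref{alg:gcmg} are left unscaled. Normalizing them along the way would produce $u_0/\|u_0\|$ and the same $\lambda_0$.

For a functional $g$ on $H^1(\Omega)$, let $Tg\in V$ solve $a(Tg,v)=\langle g,v\rangle$ for all $v\in V$, and let $T_jg\in V_j$ be its Galerkin approximation. Note that $T_j=A_j^{-1}$ on $V_j$. We assume $H^{1+\alpha}$-regularity for some $0<\alpha\le1$:
\begin{equation}\label{eq:reg}
\|Tg\|_{1+\alpha}\le C\|g\|_{(H^{1-\alpha})'} .
\end{equation}
Below, the constant $C$ and the threshold in ``$h_J$ sufficiently small'' depend only on $\Omega$, $\alpha$, $\lambda$, $c$ and the shape regularity and quasi-uniformity constants. They do not depend on $J$ or on the $k_j$.

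We use four textbook facts (see \cite{BrS} for the first and third, \cite{BX} for the second, and \cite{BO} for the last).
\begin{enumerate}[(F1)]
\item $\inf_{v\in V_j}\|u-v\|_a\le Ch_j^\alpha\|u\|_{1+\alpha}$ for $u\in H^{1+\alpha}(\Omega)$.
\item The $L^2$-projection $\Pi_j$ onto $V_j$ satisfies $\|\Pi_jv\|_a\le C\|v\|_1$.
\item A linear map into a Hilbert space, with norm $M_0$ on $L^2(\Omega)$ and $M_1$ on $H^1(\Omega)$, has norm at most $CM_0^\alpha M_1^{1-\alpha}$ on $H^{1-\alpha}(\Omega)$.
\item By the min-max principle, $\lambda^{(i)}\le\lambda_j^{(i)}\le\lambda_J^{(i)}$, and $\lambda_J^{(i)}\to\lambda^{(i)}$ as $h_J\to0$ for each fixed $i$.
\end{enumerate}
By (F4), there is $\gamma\in(0,1)$ such that, for $h_J$ sufficiently small,
\begin{equation}\label{eq:gap}
\lambda\le\mu\le2\lambda\qquad\text{and}\qquad |1-\mu/t|\ge\gamma
\end{equation}
for every cluster eigenvalue $\mu$ and every discrete eigenvalue $t$ outside the cluster, on the same or on different levels.

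\begin{Remark}\label{rem:reg}
In \cite{UHXZ}, $H^{1+\alpha}$-regularity is described by saying that the eigenfunction lies in $H^{1+\alpha}$. However, the proof of Lemma 3.5 there uses the bound $\|(I-P_j)v\|\le Ch_j\|v\|_a$ for the Ritz projection $P_j$, which is the duality estimate of full $H^2$-regularity. We use \eqref{eq:reg} only to obtain \eqref{eq:dual} below. Their bound also implies \eqref{eq:dual}, because $\|z\|_{1-\alpha}\le C\|z\|^\alpha\|z\|_a^{1-\alpha}$ on $V$. Hence our proof needs no more than theirs does. We make no claim under regularity of the target eigenfunction alone. For the range of $\alpha$ in which \eqref{eq:reg} holds on a polygon, see \cite{MR}.
\end{Remark}

\section{Convergence Analysis of GCMG}\label{sec:analysis}

For arbitrary integers $k_j\ge0$, we set
\[
\varepsilon=\sum_{j=0}^{J-1}\frac{h_j^\alpha}{(1+k_j)^{\alpha/2}} .
\]
We first bound the error of $u_0$ by $C\varepsilon$, then consider the effect of scaling, and finally specialize to $k_j=\beta^jk_0$.

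\subsection{The Residual Recursion}

We begin with the classical estimate for source problems.

\begin{Lemma}\label{lem:source}
For $0\le j<J$, $k\ge0$ and $f\in L^2(\Omega)$,
\[
\|S_j^k(T_j-T_{j+1})f\|_a\le C\frac{h_j^\alpha}{(1+k)^{\alpha/2}}\,\|f\| .
\]
\end{Lemma}

\begin{proof}
The function $z=(T_j-T_{j+1})f\in V_j$ is $a$-orthogonal to $V_{j+1}$. Thus $\langle g,z\rangle=a(Tg-v,z)$ for all $g\in(H^{1-\alpha})'$ and $v\in V_{j+1}$, and (F1) and \eqref{eq:reg} give
\begin{equation}\label{eq:dual}
\|z\|_{1-\alpha}\le Ch_j^\alpha\|z\|_a .
\end{equation}
Since $\|z\|_a^2=(f,z)\le\|f\|\,\|z\|_{1-\alpha}$, it follows that $\|z\|_{1-\alpha}\le Ch_j^{2\alpha}\|f\|$.

Next, $s(1-s)^{2k}\le(1+k)^{-1}$ on $[0,1]$, so $\|S_j^kv\|_a^2\le\omega_j^{-1}(1+k)^{-1}\|v\|^2$ on $V_j$. As a map into $(V_j,\|\cdot\|_a)$, the operator $S_j^k\Pi_j$ therefore has norm at most $Ch_j^{-1}(1+k)^{-1/2}$ on $L^2$. By (F2) it has norm at most $C$ on $H^1$. Now (F3) gives $\|S_j^kz\|_a\le Ch_j^{-\alpha}(1+k)^{-\alpha/2}\|z\|_{1-\alpha}$, and the lemma follows.
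\end{proof}

The next lemma is the eigenvector estimate.

\begin{Lemma}\label{lem:residual}
Assume \eqref{eq:gap}, and start Algorithm \ref{alg:gcmg} from any $u_J=\varphi_J^{(i)}$ with $l\le i<l+m$. Then
\[
\|(I-Q_0)u_0\|_a\le C\varepsilon .
\]
\end{Lemma}

\begin{proof}
Let $\mu=\lambda_J^{(i)}$ and $r_j=(I-\mu T_j)u_j$, so that $r_J=0$. On $V_j$ the operator $T_j=A_j^{-1}$ commutes with $S_j$. Hence
\begin{equation}\label{eq:recursion}
r_j=S_j^{k_j}(I-\mu T_j)u_{j+1}=S_j^{k_j}r_{j+1}-\mu S_j^{k_j}(T_j-T_{j+1})u_{j+1}.
\end{equation}
As $\|u_{j+1}\|\le1$, Lemma \ref{lem:source} gives $\|r_j\|_a\le\|r_{j+1}\|_a+Ch_j^\alpha(1+k_j)^{-\alpha/2}$, and so $\|r_0\|_a\le C\varepsilon$. By \eqref{eq:gap}, the eigenvalues of $I-\mu T_0$ on the orthogonal complement of $E_0$ in $V_0$ have modulus at least $\gamma$. Therefore $\gamma\|(I-Q_0)u_0\|_a\le\|r_0\|_a$.
\end{proof}

\subsection{Scaling}

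The eigenvalue estimate requires the error relative to $\|u_0\|$. For higher eigenvalues we will assume
\begin{equation}\label{eq:time}
\sum_{j=0}^{J-1}k_jh_j^2\le1 .
\end{equation}
For given $J$ and $k_j$, this is one more smallness condition on $h_J$. For the Fiedler eigenvalue it is not needed. There we follow the tangent of the angle to $E_j$, as is customary for power iteration \cite{Kn,Pa}.

\begin{Lemma}\label{lem:scaling}
Let $h_J$ be sufficiently small. If $l=2$, or if \eqref{eq:time} holds, then $u_0\ne0$ and
\[
\|(I-Q_0)u_0\|_a\le C\varepsilon\|u_0\| .
\]
\end{Lemma}

\begin{proof}
Suppose first that \eqref{eq:time} holds. Each vector $v$ to which a smoothing step is applied has $R(v)\le R(u_J)\le2\lambda$. Once $h_J$ is so small that $4\lambda\omega_j\le1$ for all $j$, we get
\[
\|S_jv\|\ge\frac{(S_jv,v)}{\|v\|}\ge(1-2\lambda\omega_j)\|v\|\ge e^{-4\lambda\omega_j}\|v\| .
\]
Thus $\|u_0\|\ge e^{-4c\lambda}$, and Lemma \ref{lem:residual} gives the claim.

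Now let $l=2$, and put $\tilde S_j=I-\gamma\omega_jA_j$. This smoother satisfies \eqref{eq:omega} with $c/\gamma$ in place of $c$. Apply Lemma \ref{lem:residual} with $\tilde S_j$ to the two levels $V_{j+1}\subset V_j$. By linearity, for $w\in E_{j+1}$ and $k\ge0$,
\begin{equation}\label{eq:two}
\|(I-Q_j)\tilde S_j^kw\|_a\le\delta_j(1+k)^{-\alpha/2}\|w\|_a,\qquad \delta_j=Ch_j^\alpha .
\end{equation}
By \eqref{eq:mesh}, we may take $h_J$ so small that $\sum_j\delta_j\le1/4$.

Let $\nu$ be the largest cluster eigenvalue of $A_j$. Since $l=2$, each eigenvalue $t$ of $A_j$ outside the cluster exceeds $\nu$. Thus $1-\omega_j\nu>0$, and \eqref{eq:gap} gives $t\ge\nu+\gamma t$, whence
\[
0\le1-\omega_jt\le(1-\omega_j\nu)(1-\gamma\omega_jt).
\]
With $\sigma=(1-\omega_j\nu)^{k_j}$, we conclude that
\begin{equation}\label{eq:compare}
\|(I-Q_j)u_j\|_a\le\sigma\|(I-Q_j)\tilde S_j^{k_j}u_{j+1}\|_a,\qquad
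\|Q_ju_j\|_a\ge\sigma\|Q_ju_{j+1}\|_a .
\end{equation}

Set $\tau_j=\|(I-Q_j)u_j\|_a/\|Q_ju_j\|_a$, so that $\tau_J=0$, and suppose that $\tau_{j+1}\le1$. These ratios do not depend on scaling, so we may assume that $w=Q_{j+1}u_{j+1}$ has $\|w\|_a=1$. Then $\|u_{j+1}-w\|_a=\tau_{j+1}$ and $\|u_{j+1}\|_a\le2$. Using \eqref{eq:two} with $k=0$, we have
\[
\|Q_ju_{j+1}\|_a\ge a(Q_ju_{j+1},w)=1-a(u_{j+1},(I-Q_j)w)\ge1-2\delta_j .
\]
Together with \eqref{eq:compare}, and \eqref{eq:two} with $k=k_j$, this shows that $Q_ju_j\ne0$ and
\[
\tau_j\le\frac{\tau_{j+1}+\delta_j(1+k_j)^{-\alpha/2}}{1-2\delta_j}.
\]
Since $\prod_i(1-2\delta_i)\ge1-2\sum_i\delta_i\ge1/2$, downward induction gives
\[
\tau_j\le2\sum_{i=j}^{J-1}\delta_i(1+k_i)^{-\alpha/2}\le\frac12
\]
on every level. Hence $\tau_0\le C\varepsilon$, and it remains to note that $\|Q_0u_0\|_a^2\le2\lambda\|u_0\|^2$.
\end{proof}

\subsection{Uniform Convergence}

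Let $\varphi^0=Q_0u_0\in E_0$ and $\lambda^0=R(\varphi^0)$, with $\lambda^0=\lambda_0^{(l)}$ if $\varphi^0=0$. We can now prove the theorem of \cite{UHXZ}, with the dependence of the smallness condition made explicit.

\begin{Theorem}\label{thm:main}
Assume \eqref{eq:mesh}--\eqref{eq:reg}, and let $h_J$ be sufficiently small. Let $u_0$ and $\lambda_0$ be computed by Algorithm \ref{alg:gcmg} with $k_j=\beta^jk_0$ (rounded up), where $k_0\ge1$ and $\beta\ge4$. Put
\[
\eta=
\begin{cases}
\dfrac{1}{1-(4/\beta)^{\alpha/2}}\,\dfrac{h_0^\alpha}{k_0^{\alpha/2}}, & \text{if }\beta>4,\\[3mm]
J\,\dfrac{h_0^\alpha}{k_0^{\alpha/2}}, & \text{if }\beta=4.
\end{cases}
\]
\begin{enumerate}[(i)]
\item For every $l\ge2$, we have $\|u_0-\varphi^0\|_a\le C\eta$.
\item If $l=2$, or if $h_J$ is also so small that \eqref{eq:time} holds, then
\[
|\lambda_0-\lambda^0|\le C\eta^2\qquad\text{and}\qquad\frac{\|u_0-\varphi^0\|_a}{\|u_0\|}\le C\eta .
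\]
\end{enumerate}
The constant $C$ is independent of the mesh sizes and of $J$, $k_0$ and $\beta$.
\end{Theorem}

\begin{proof}
By \eqref{eq:mesh}, $\varepsilon\le Ch_0^\alpha k_0^{-\alpha/2}\sum_{j<J}(4/\beta)^{j\alpha/2}\le C\eta$. Lemmas \ref{lem:residual} and \ref{lem:scaling} now give both bounds on $e=u_0-\varphi^0$. Since $e$ is orthogonal to $\varphi^0$ in both inner products,
\[
(\lambda_0-\lambda^0)\|u_0\|^2=\|e\|_a^2-\lambda^0\|e\|^2 .
\]
As $\lambda^0\le2\lambda$, the Poincar\'e inequality bounds the modulus of the right-hand side by $C\|e\|_a^2$. In case (ii) this is at most $C\eta^2\|u_0\|^2$.
\end{proof}

\begin{Remark}
The number $\lambda^0$ is not defined explicitly in \cite{UHXZ}, where it is used as the eigenvalue belonging to $\varphi^0$. Our $\lambda^0$ is that eigenvalue whenever $\varphi^0$ is an eigenfunction, in particular when $m=1$. In general it lies in $[\lambda_0^{(l)},\lambda_0^{(l+m-1)}]$. This interval is within $Ch_0^{2\alpha}$ of $\lambda$ \cite{BO}. So for fixed $k_0$, the eigenvalue estimate also holds with $\lambda$, or any cluster eigenvalue on level $0$, in place of $\lambda^0$.
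\end{Remark}

The work count of \cite{UHXZ} is unchanged. With $n_j=\dim V_j\le C2^{-dj}n_0$, the sum $\sum_jk_jn_j$ is $O(k_0n_0)$ for $\beta<2^d$ and $O(Jk_0n_0)$ for $\beta=2^d$.

\section{A Counterexample for Higher Eigenvalues}\label{sec:example}

We now show that \eqref{eq:time} cannot simply be deleted from part (ii) when $l>2$. This section is not needed for the proof of Theorem \ref{thm:main}.

\begin{Proposition}\label{prop:example}
Let $l>2$, and fix $k_0\ge1$ and $\beta\ge4$. Every sufficiently fine coarsest mesh has a sequence of successive refinements, satisfying the mesh assumptions uniformly in $J$, for which
\[
\limsup_{J\to\infty}\lambda_0<\lambda .
\]
Since $\lambda^0\ge\lambda$ and $\eta\to0$, both estimates in Theorem \ref{thm:main}(ii) fail for this sequence.
\end{Proposition}

\begin{proof}
Let $(\mu',w')$ and $(\mu,w)$ be the eigenpairs with indices $2$ and $l$ on the coarsest mesh. If this mesh is fine enough, then $\mu'<\lambda\le\mu$, and there is an element $K$ on which both $w$ and $w'$ have nonzero mean. Indeed, otherwise the product of their elementwise means would vanish on a sequence of meshes with size tending to zero. By (F4) and Rellich's theorem, along a subsequence $w$ and $w'$ converge weakly in $H^1$ and strongly in $L^2$ to normalized Neumann eigenfunctions. Their elementwise means have the same $L^2$ limits, so the product of the two limits would be zero. This is impossible for nonzero real analytic functions on a connected domain.

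For the first refinement, split $K$ at its barycenter $x_K$. Let $b_K$ be the new hat function, and let $b$ be $b_K$ minus its mean, so that $V_{J-1}=V_J\oplus\R b$. For $v\in V_J$ we have
\[
a(b,v)=0,\qquad (b,v)=v(x_K)\int_Kb_K .
\]
The first identity holds because $\nabla v$ is constant on $K$ and $b_K$ vanishes on $\partial K$. The second holds by symmetry in the barycentric coordinates. In particular, $(b,w)$ and $(b,w')$ are nonzero.

Let $(\nu,\psi)$ be a lowest eigenpair of $A_{J-1}$, and write $\psi=v+sb$ with $v\in V_J$. Since $a(w',b)=0\ne\mu'(w',b)$, the function $w'$ does not minimize $R$ on $V_{J-1}$. Thus $\nu<\mu'$, and so $s\ne0$. Moreover,
\[
\nu(\psi,w)=a(\psi,w)=a(v,w)=\mu(\psi,w)-\mu s(b,w),
\]
which forces $(\psi,w)\ne0$. Power iteration therefore gives $R(S_{J-1}^kw)\to\nu$ as $k\to\infty$.

Obtain all further meshes by shape regular uniform refinement. As $J\to\infty$, the two coarsest meshes stay fixed and $k_{J-1}\to\infty$. Since smoothing does not increase $R$, we have $\lambda_0\le R(u_{J-1})\to\nu<\lambda$. So the eigenvalue estimate fails. The relative eigenvector estimate implies it, and hence fails too.
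\end{proof}

\section{Conclusion}\label{sec:conclusion}

Under $H^{1+\alpha}$-regularity and for a sufficiently fine coarsest mesh, the identity \eqref{eq:recursion} reduces the eigenvector estimate for GCMG to the two-level estimate for a source problem. The only spectral information needed is a gap around the cluster. For the Fiedler eigenvalue, the same estimate applied to two levels controls the normalized iterate and the eigenvalue, for any number of levels. For higher eigenvalues, unrestricted smoothing can drive the iterate to a lower mode, and \eqref{eq:time} suffices to prevent this. Our results concern the geometric method only. We have not analyzed the algebraic method of \cite{UHXZ} with heavy edge coarsening.

\end{document}
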